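\documentclass{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\Vert #2)}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\LP}{\mathrm{LP}_\theta}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ul}[1]{\underline{#1}}

\title{On Cost-Aware Sequential Hypothesis Testing with Unknown, Sample-Dependent Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Cost-Aware Sequential Hypothesis Testing (CASHT), a decision-maker pays a random cost for each sample, may cancel an expensive acquisition, and must err with probability at most $\delta$. The existing first-order theory assumes that the costs have known laws and are independent of the samples. We determine the optimal expected total cost without either assumption and without any moment condition. For arbitrary weakly compact classes of joint cost-sample laws, it equals $(V+o(1))\ln(1/\delta)$, where $V$ is the value of a covering program over distributions of deadlines. The lower bound holds even if acquisitions can be paused and resumed, and one policy attains it at every instance. For independent costs, $V$ reduces to the known constant. When independence cannot be assumed, the design rule changes. For weak signals, we derive the new effective cost of an action in closed form. It is finite for Pareto costs of every index above $1/2$, including those with infinite mean. For the latter, any bounded number of deadlines per action loses an unbounded factor.
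\end{abstract}

\section{Introduction}
Sequential hypothesis testing asks how much evidence a Decision-Maker (DM) must collect before it can reliably name the state of a system. Wald \cite{wald} treated a single source of samples. Chernoff \cite{chernoff} let the DM choose among several sources and showed that the best expected sample size is asymptotic to $\ln(1/\delta)$ divided by a max-min Kullback-Leibler divergence.

When sources differ in price, the natural objective is the total cost. Nitinawarat and Veeravalli \cite{nv} gave an asymptotically optimal test for known, non-uniform costs. Vershinin, Cohen and Gurewitz \cite{vcg}, the work closest to ours, formulated CASHT with random costs. Their main theorem identifies the leading constant of the expected total cost as a ratio of expected cost to expected information. They also let the DM cancel an acquisition at a fixed per-action deadline, which replaces the mean cost by the mean cost per delivered sample. Their analysis requires log-likelihood ratios of finite variance, known cost laws, and costs that are independent of the hypothesis and of the sample.

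Independence matters most when cancellation is used. A failing server tends to answer slowly, and a long answer from a language model differs in content from a short one. A deadline then selects which samples are seen. For example, test $\mathrm{Bern}(0.4)$ against $\mathrm{Bern}(0.6)$ and cancel at the median cost. Suppose the first hypothesis is true and the ones are the cheapest $40\%$ of the samples. The delivered samples are $\mathrm{Bern}(0.8)$, so the likelihood-ratio test errs with probability tending to one as $\delta\to0$. Never cancelling is safe, but its expected cost may be infinite.

To our knowledge, earlier results do not resolve this tradeoff. The refinements of Chernoff's bound in \cite{keener,lalley,peng} concern finitely many known experiments. Composite hypotheses are treated in \cite{albert,kiefer} and nonparametric ones in \cite{agrawal,ram,degenne}, where performance is measured in samples. Unknown costs appear in best-arm identification \cite{kanarios}, but are bounded, independent of the rewards, and cannot be cancelled. In the theory of restarts \cite{luby,cayci}, one deadline is asymptotically optimal, even when duration and reward are correlated. There the goal is to collect reward, so selection bias is harmless.

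In this paper, each hypothesis is a class of joint laws of cost and sample. Our contributions are the following.
\begin{itemize}
\item \textbf{The optimal constant for dependent and unknown costs.} We prove matching bounds on the expected total cost, assuming only that the classes are weakly compact (Theorem~\ref{thm:main}). The optimal constant of \cite{vcg} is a special case. It remains valid without finite variance or knowledge of the cost laws, and no preemption rule improves on it (Corollary~\ref{cor:special}).
\item \textbf{One policy for all instances.} A policy that does not know the joint law attains the constant at every instance (Theorem~\ref{thm:policy}).
\item \textbf{Cancellation without the independence assumption.} We show when cancellation still helps (Proposition~\ref{prop:helps}) and compute the effective cost for weak signals (Theorem~\ref{thm:sqrt}). We prove that fixed deadlines can lose an unbounded factor (Theorem~\ref{thm:fixed}), and solve the binary and Pareto examples (Propositions~\ref{prop:binary} and~\ref{prop:pareto}).
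\end{itemize}

Several of our tools are borrowed. Viewing an adaptive schedule as a random deadline for each run follows \cite{luby}. A pilot followed by one large experiment follows \cite{kiefer}. Finite covers of a compact alternative appear in \cite{kiefer,ram}, and families of betting scores are used for identification in \cite{degenne}. Following up a random fraction of slow responses goes back to survey sampling \cite{hansen,horvitz}, and importance-weighted bets appear in \cite{karam}. The square-root allocation and its convex-hull form are known in unbiased simulation \cite{rhee,kahale}. What we add there is optimality among all adaptive tests.

\section{System Model}
\subsection{Notation}
Vectors are underlined, logarithms are natural, and $L=\ln(1/\delta)$. We set $0\cdot\infty=0$ and $\inf\emptyset=\infty$. Spaces of probability laws carry the weak topology. The divergence between Bernoulli laws is $\kl(p,q)$. We use the Donsker-Varadhan formula
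\begin{equation}\label{eq:dv}
\KL{P}{Q}=\sup_{\psi}\{\E_P\psi-\ln\E_Qe^{\psi}\},
\end{equation}
where $\psi$ ranges over bounded measurable functions \cite{dupuis}. We also use data processing, the chain rule, weak lower semicontinuity, and continuity of the divergence along increasing $\sigma$-fields.

\subsection{Model}
There are $H\ge2$ hypotheses and a finite action set $\mathcal A$. Each use of an action opens a \emph{job}. The job carries a hidden pair $Z=(C,X)\in[0,\infty]\times\mathcal X$, its cost and its sample, where $\mathcal X$ is a Polish space. Jobs are independent, and those of action $a$ have law $P^a$. We call $P=(P^a)_a$ an \emph{instance}. Hypothesis $i$ states that $P\in\cP_i$. The DM knows the classes $\cP_i$ but not $P$. The true hypothesis is $\theta$, and $\cQ_i=\bigcup_{j\ne i}\cP_j$.

At each step, the DM selects a fresh job, of age $0$, or an unfinished one. It also selects a deadline $T\le\infty$ exceeding the job's age. The job runs until its age is $\min\{C,T\}$, and the DM pays the increase in age. It then observes
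\[
O_T(Z)=\begin{cases}Z,& C\le T\text{ and }C<\infty,\\ \bot,&\text{otherwise.}\end{cases}
\]
These choices may be randomized and may depend on all earlier observations. The ex-ante model of \cite{vcg} corresponds to selecting only fresh jobs.

Let $J$ be the total cost paid before the DM declares a hypothesis, with $J=\infty$ if it never does. A policy is \emph{admissible} if, for all $i$ and all $P\in\cP_i$, it declares a hypothesis other than $i$ with probability at most $\delta$. The average-error constraint of \cite{vcg} follows from this one and implies it at level $H\delta$. The two constraints therefore give the same leading term.

The main theorem needs one assumption.
\begin{enumerate}[label=(A\arabic*)]
\item (Compactness) Each $\cP_i$ is nonempty and compact.
\end{enumerate}
The classes need not be convex or dominated. Four cases are of particular interest, where $f_i^a$ denotes a known sample law.
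\begin{itemize}
\item[(K)] \emph{Known joint laws.} Each $\cP_i$ is a single instance. The cost may depend on the hypothesis and on the sample.
\item[(I)] \emph{Independent costs.} $P^a=F_a\otimes f_i^a$, where $F_a$ is either known, as in \cite{vcg}, or arbitrary.
\item[(M)] \emph{Known marginals.} $P^a$ is any coupling of a known cost law $F_a$ with $f_i^a$.
\item[(U)] \emph{Unknown costs.} $P^a$ is any law with sample marginal $f_i^a$.
\end{itemize}
All these classes are closed and tight, so they satisfy (A1).

When evaluating the constant in (I), (M) and (U), we also assume the following.
\begin{enumerate}[label=(A\arabic*),start=2]
\item (Validity) The divergences $D_{ij}^a=\KL{f_i^a}{f_j^a}$ are finite, $\max_aD_{ij}^a>0$ for $i\neq j$, and the costs are almost surely finite under the true instance.
\end{enumerate}
For a cost vector $\ul c\ge\ul0$, define
\begin{equation}\label{eq:lp}
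\LP(\ul c)=\min_{\ul x\ge\ul0}\Big\{\sum_ac_ax_a:\sum_ax_aD_{\theta j}^a\ge1\ \ \forall j\ne\theta\Big\}.
\end{equation}
This function is monotone and homogeneous in $\ul c$. Its reciprocal is the optimal ratio in \cite[Corollary~1]{vcg}, so the optimal cost in \cite{vcg} is $(1+o(1))\LP(\ul c)L$.

\section{General Acquisition Costs Model}
Fix $P\in\cP_\theta$, and let $m_a(T)=\E_{P^a}\min\{C,T\}$. Let $D_T(P^a\Vert Q^a)$ be the divergence between the laws of $O_T(Z)$ under $P^a$ and $Q^a$. It is nondecreasing in $T$ and tends to $D_\infty(P^a\Vert Q^a)$ as $T\to\infty$.

A \emph{design} $\lambda=(\lambda_a)_a$ is a family of finite measures on $(0,\infty]$. It records how many jobs of each action receive each deadline. Its cost, and its information against an instance $Q$, are
\begin{align*}
c_P(\lambda)&=\sum_a\int m_a(T)\,\lambda_a(dT),\\
I_\lambda(P\Vert Q)&=\sum_a\int D_T(P^a\Vert Q^a)\,\lambda_a(dT).
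\end{align*}
One design describes both the cost and the information of any policy, however it interleaves its jobs.

\begin{lemma}\label{lem:design}
Fix a policy, an instance $P$ and an integer $t$. There is a design $\lambda$, carried by the deadlines that the policy may use, with two properties. The first $t$ steps have expected cost $c_P(\lambda)$ under $P$. For every $Q$, the divergence between the laws of their transcript under $P$ and $Q$ is $I_\lambda(P\Vert Q)$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:design}.\end{IEEEproof}

The cheapest design that gives unit information against every alternative defines
\begin{equation}\label{eq:V}
V(P)=\inf\{c_P(\lambda): I_\lambda(P\Vert Q)\ge1\ \ \forall Q\in\cQ_\theta\}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume (A1).
\begin{enumerate}[label=\roman*)]
\item For $\delta<1/3$, every admissible policy satisfies
\[
\E_PJ\ge V(P)\ln\frac1{3\delta}\quad\text{for all }P\in\textstyle\bigcup_i\cP_i.
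\]
\item There are admissible policies $\Gamma_\delta$, depending only on $\delta$ and the classes, such that
\[
\lim_{\delta\to0}\frac{\E_PJ}{\ln(1/\delta)}=V(P)\quad\text{for all }P\in\textstyle\bigcup_i\cP_i.
\]
They use only fresh jobs and finite deadlines.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For i), we may assume $\E_PJ<\infty$. Let $p_t$ be the probability under $P$ of declaring $\theta$ within $t$ steps, so that $\lim_tp_t\ge1-\delta$. Under any $Q\in\cQ_\theta$, this event has probability at most $\delta$. By data processing, the design of Lemma~\ref{lem:design} satisfies
\[
I_\lambda(P\Vert Q)\ge g_t:=p_tL-\ln2\quad\text{for all }Q\in\cQ_\theta.
\]
Since $\delta L\le1/e$, we have $\lim_tg_t\ge L-\ln3>0$. For large $t$, the design $\lambda/g_t$ is thus feasible in \eqref{eq:V}. Hence $\E_PJ\ge c_P(\lambda)\ge g_tV(P)$, and we let $t\to\infty$.

Part ii) follows from i) and Theorem~\ref{thm:policy} below.
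\end{IEEEproof}

Theorem~\ref{thm:main} extends the design principle of \cite{vcg}. The DM should still maximize expected information per expected cost. The maximum is now over distributions of action-deadline pairs, and the information is measured against the least favorable joint law.

Write $F_a(T)=P^a(C\le T)$, and let
\[
\kappa_a^*=\inf_{0<T<\infty}\frac{m_a(T)}{F_a(T)}
\]
be the lowest cost per delivered sample.

\begin{corollary}\label{cor:special}
\begin{enumerate}[label=\roman*)]
\item In (K), the infimum in \eqref{eq:V} may be restricted to designs with at most $H-1$ action-deadline pairs.
\item In (I), under (A2), $V(P)=\LP(\ul\kappa^*)$, whether or not the cost laws are known.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{app:special}.\end{IEEEproof}

For known fixed costs $c_a$, we have $\kappa_a^*=c_a$, and cancelled jobs can be omitted because they reveal nothing. Part ii) then recovers the optimal cost in \cite[Theorems~1--3]{vcg}, with finite divergences in place of finite variances.

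\textit{Remark:} Assumption (A1) cannot simply be deleted. Take one action and a constant sample. Let $\cP_0$ contain only the uniform cost law $P$ on $[1,2]$, and let $\cP_1$ contain all finitely supported laws on $[1,2]$. Then $V(P)=0$. Now draw $Q$ as the empirical law of $n$ uniform points. The resulting law of any $t$ jobs tends to $P^{\otimes t}$ in total variation as $n\to\infty$. An admissible policy therefore declares $0$ under $P$ with probability at most $\delta$, and $\E_PJ=\infty$ for $\delta<1/2$.

\section{Attaining the Bound with Unknown Laws}
The classes need not have likelihood ratios. We replace these with finitely many bounded scores, each of which rules out a part of the alternative.

\subsection{Certificates}
For $T<\infty$, let $\cC_T$ be the set of bounded continuous functions on $[0,\infty]\times\mathcal X$ that are constant on $[T,\infty]\times\mathcal X$. For $\psi\in\cC_T$, the value $\psi(Z)$ is determined by $O_T(Z)$. Censoring is discontinuous at the deadline, but a slightly later deadline repairs this.

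\begin{lemma}\label{lem:var}
For $0<T'<T<\infty$,
\begin{align*}
D_{T'}(P^a\Vert Q^a)&\le\sup_{\psi\in\cC_T}\{\E_{P^a}\psi-\ln\E_{Q^a}e^\psi\}\\
&\le D_T(P^a\Vert Q^a).
\end{align*}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:var}.\end{IEEEproof}

A \emph{block} is a finite list of action-deadline pairs with finite deadlines, each run on a fresh job. A \emph{score} is a sum with one term $\psi(Z)$ for each job of the block, where $\psi\in\cC_T$ and $T$ is that job's deadline. A \emph{certificate} $\gamma$ with label $i$ consists of a block and finitely many scores $\Psi_s$ such that
\begin{equation}\label{eq:cert}
\min_s\E_Qe^{\Psi_s}\le1\quad\text{for all }Q\in\cQ_i.
\end{equation}
Let $c_\gamma(P)$ be the expected cost of the block, and let $d_\gamma(P)=\min_s\E_P\Psi_s$. Both are continuous in $P$.

\begin{lemma}\label{lem:cert}
If $P\in\cP_\theta$ and $V(P)<v<\infty$, then some certificate $\gamma$ with label $\theta$ has $c_\gamma(P)<v\,d_\gamma(P)$.
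\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:cert}.\end{IEEEproof}

For each rational $v>0$, the open sets $\{c_\gamma<v\,d_\gamma\}$ thus cover $\{V<v\}$. The space of instances is separable and metrizable, so countably many of them suffice. Collect the corresponding certificates, over all rational $v$, in one list $\gamma_1,\gamma_2,\dots$. This list depends only on the classes.

The \emph{size} of $\gamma_k$ is the largest of four numbers: $k$, its number of scores, $\max_s\|\Psi_s\|_\infty$, and the sum of its deadlines.

\subsection{The Policy}
The policy $\Gamma_\delta$ runs stages with thresholds $h=h_0,2h_0,4h_0,\dots$, where $h_0=\ln(2/\delta)$. Each stage uses fresh jobs. With $\zeta=h^{-1/8}$, it proceeds as follows.
\begin{enumerate}
\item \emph{Pilot.} For each $\gamma_k$ of size at most $\ln h$, run its block $\lceil\sqrt h\rceil$ times. Record the average cost $\hat c_k$ and the smallest of the average scores, $\hat d_k$.
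\item \emph{Selection.} Among these certificates, keep those with $\hat d_k\ge3\zeta$, and choose one that minimizes $(\hat c_k+\zeta)/(\hat d_k-2\zeta)$. If there is none, end the stage.
\item \emph{Test.} Run the chosen block $n=\lceil h/(\hat d_k-2\zeta)\rceil$ more times. If every score has total at least $h$ over these $n$ runs, declare the label. Otherwise, end the stage.
\end{enumerate}

\begin{theorem}\label{thm:policy}
The policy $\Gamma_\delta$ is admissible. For every compact $\mathcal K\subseteq\bigcup_i\cP_i$,
\[
\limsup_{\delta\to0}\ \sup_{P\in\mathcal K}\frac{\E_PJ}{L}\le\sup_{P\in\mathcal K}V(P).
\]
\end{theorem}
\begin{IEEEproof}
Condition on the pilot of a stage, and suppose that the chosen label is wrong. By \eqref{eq:cert}, some score has $\E e^{\Psi_s}\le1$ under the true instance. By Markov's inequality, its total reaches $h$ with probability at most $e^{-h}$. The error probability is therefore at most $\sum_{l\ge0}(\delta/2)^{2^l}\le\delta$.

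For the cost, assume the right-hand side is finite and fix a rational $v>\sup_{\mathcal K}V$. Finitely many of the sets $\{c_{\gamma_k}<v\,d_{\gamma_k}\}$ cover $\mathcal K$. By continuity, there is $\sigma>0$ such that each $P\in\mathcal K$ has a certificate $\gamma$ in this finite family with
\[
v\,d_\gamma(P)-c_\gamma(P)\ge\sigma.
\]
Take $h$ so large that the whole family has size at most $\ln h$ and $(4v+2)\zeta\le\sigma$. All bounds below are then uniform over $\mathcal K$.

The pilot costs at most $\lceil\sqrt h\rceil\ln^2h$, and the test costs at most $(h^{9/8}+1)\ln h$. For large $h$, a stage thus costs at most $h^2$ on every sample path.

Consider an average of costs or scores over at least $\sqrt h$ blocks. By Hoeffding's inequality, it differs from its mean by more than $\zeta$ with probability at most
\begin{equation}\label{eq:hoeff}
2\exp\big(-h^{1/4}/(2\ln^2h)\big).
\end{equation}
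Call the pilot \emph{accurate} if none of its $O(\ln^2h)$ averages deviates by more than $\zeta$.

After an accurate pilot, $\gamma$ is kept in the selection step, because $d_\gamma(P)\ge\sigma/v\ge4\zeta$. The chosen certificate $\gamma_k$ then satisfies
\[
\frac{c_{\gamma_k}(P)}{\hat d_k-2\zeta}\le\frac{\hat c_k+\zeta}{\hat d_k-2\zeta}\le\frac{c_\gamma(P)+2\zeta}{d_\gamma(P)-3\zeta}\le v.
\]
So the test has conditional expected cost at most $vh+\ln h$. Moreover, each of its scores has mean at least $\hat d_k-\zeta\ge h/n+\zeta$, and $n\ge h/\ln h\ge\sqrt h$. By \eqref{eq:hoeff} and a union bound, for large $h$ the pilot is accurate and the stage declares with probability at least $1-h^{-3}$.

It follows that the policy stops almost surely. The first stage has expected cost at most $vh_0+o(h_0)$. The later stages contribute at most
\[
\sum_{l\ge0}(2^lh_0)^{-3}(2^{l+1}h_0)^2=8/h_0.
\]
Since $h_0/L\to1$ and $v$ was arbitrary, the claim follows.
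\end{IEEEproof}

\section{Impact of Dependence on Action Cancellation}
We now evaluate $V$ in models (M) and (U), under (A2). Unless stated otherwise, the true instance is independent, $P^a=F_a\otimes f_\theta^a$. The data then follow the model of \cite{vcg}, and the only difference is that the DM may not rely on independence. Let $\mu_a=m_a(\infty)$ be the mean cost.

\subsection{When Cancellation Helps}
By \cite[Lemma~3]{vcg}, $\kappa_a^*<\mu_a$ exactly when the mean residual cost exceeds the mean cost at some deadline. This criterion survives, although the size of the gain changes.

\begin{proposition}\label{prop:helps}
If all $\mu_a$ are finite, then in (M) and (U),
\[
\LP(\ul\kappa^*)\le V(P)\le\LP(\ul\mu).
\]
The second inequality is strict if some optimal solution of $\LP(\ul\mu)$ uses an action with $\kappa_a^*<\mu_a$.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:helps}.\end{IEEEproof}

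In particular, with a single action, cancellation lowers the constant if and only if $\kappa^*<\mu$.

\subsection{The Effective Cost for Weak Signals}
For the rest of the paper, each $F_a$ is continuous with $F_a(0)=0$ and $\kappa_a^*>0$. The mean may be infinite. We drop the index $a$ when discussing one action.

Let $F^{-1}(u)=\inf\{t\ge0:F(t)\ge u\}$, and let
\[
\phi(u)=m(F^{-1}(u)),\qquad 0\le u\le1.
\]
This is the total-time-on-test transform \cite{barlow}: the mean cost per job of waiting for a fraction $u$ of the jobs. Let $\check\phi$ be its greatest convex minorant, and let $\rho$ be the right derivative of $\check\phi$. Then $\rho$ is nondecreasing, $\rho(0)=\kappa^*$, and $\int_0^1\rho=\mu$. Define
\begin{equation}\label{eq:kappa}
\kappa^\circ=\Big(\int_0^1\sqrt{\rho(u)}\,du\Big)^2\in[\kappa^*,\mu].
\end{equation}

In the \emph{weak-signal model}, $df_i^a=(1+\eta\,\xi_i^a)\,df^a$. Here $f^a$ is a fixed law, and the $\xi_i^a$ are fixed bounded functions with mean zero under $f^a$. Each $D_{\theta j}^a$ is then either zero or of order $\eta^2$. Let
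\[
R=\max_{a,j:\,D_{\theta j}^a>0}\frac{\|\xi_\theta^a-\xi_j^a\|_\infty^2}{\int(\xi_\theta^a-\xi_j^a)^2\,df^a}.
\]

\begin{theorem}\label{thm:sqrt}
Suppose all $\kappa_a^\circ$ are finite. In (M) and (U), as $\eta\to0$,
\[
V(P)=(1+o(1))\,\LP(\ul\kappa^\circ).
\]
Moreover, $V(\tilde P)\le(R+o(1))\LP(\ul\kappa^\circ)$, uniformly over all instances $\tilde P$ with the same marginals as $P$.
\end{theorem}

So the linear program of \cite{vcg} still applies, but with $\kappa^\circ$ in place of $\kappa^*$. The proof uses three lemmas. The first builds the design, the second bounds its information under every coupling, and the third builds the least favorable coupling.

\begin{lemma}\label{lem:weights}
Let $G:(0,\infty)\to(0,\infty)$ be continuous and nonincreasing. There is a finite measure $\lambda$ on $(0,\infty]$ such that $\lambda([t,\infty])=G(\rho(F(t)))$ for $F$-almost every $t$, and
\[
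\int m\,d\lambda=\int_0^1\rho(u)G(\rho(u))\,du.
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:weights}.\end{IEEEproof}

\begin{lemma}\label{lem:bet}
Let $\lambda$ be a finite measure on $(0,\infty]$, and put $w(t)=\lambda([t,\infty])$. Let $t_0<\infty$ and $0<b<w(t_0)$. Let $g$ be a law on $\mathcal X$, and let $\psi:\mathcal X\to[-b,b]$ have mean zero under $g$. Set $C_0=\min\{C,t_0\}$ and
\[
Y=\psi(X)\ind{C\le t_0}-b\,\ind{C>t_0}.
\]
For every $P^a$, and every $Q^a$ with sample marginal $g$,
\[
\int D_T(P^a\Vert Q^a)\,d\lambda\ge\E_{P^a}\Big[w(C_0)\ln\Big(1+\frac{Y}{w(C_0)}\Big)\Big].
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:bet}.\end{IEEEproof}

\begin{lemma}\label{lem:hide}
In the weak-signal model, let $s_a:[0,1]\to[0,B]$ have integral one, and let $z_a>0$. Suppose $\lambda$ is feasible in \eqref{eq:V} and, for every $a$,
\begin{equation}\label{eq:hide}
z_a\int_0^{F_a(T)}s_a(u)^2\,du\le m_a(T)\quad\text{for }\lambda_a\text{-a.e. }T.
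\end{equation}
Then, for small $\eta$, $c_P(\lambda)\ge(1-O(\eta))\LP(\ul z)$. The range of $\eta$ and the implied constant depend only on $B$ and $\max\|\xi_i^a\|_\infty$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:hide}.\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sqrt}]
For the lower bound, fix $N>0$ and put
\[
\sqrt{z_a}=\int_0^1\min\{\sqrt{\rho_a},N\}\,du,\qquad s_a=\frac{\min\{\sqrt{\rho_a},N\}}{\sqrt{z_a}}.
\]
The left side of \eqref{eq:hide} is at most $\check\phi_a(F_a(T))\le m_a(T)$ for every $T$. Lemma~\ref{lem:hide} gives $V(P)\ge(1-O(\eta))\LP(\ul z)$. Let $\eta\to0$ and then $N\to\infty$, so that $z_a\to\kappa_a^\circ$.

For the upper bounds, fix an action and apply Lemma~\ref{lem:weights} with $G(y)=\sqrt{\kappa^\circ/y}$. The resulting measure $\lambda_a$ has cost $\kappa^\circ$, and its tail $w$ satisfies $\E[1/w(C)]=1$.

Fix $j$ with $D:=D_{\theta j}^a>0$, and let $\psi=df_\theta^a/df_j^a-1$ and $b=\|\psi\|_\infty=\Theta(\eta)$. Taylor expansion shows that $\E\psi(X)$ and $\E\psi(X)^2$ are both $(2+O(\eta))D$ under $f_\theta^a$, and that $b^2\le(2+O(\eta))RD$. Put $r=1$ for the instance $P$, and $r=R$ for a general $\tilde P$. In both cases,
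\begin{equation}\label{eq:second}
\E[\psi(X)^2/w(C)]\le(2+O(\eta))\,rD.
\end{equation}

Fix $A\ge2$. For small $\eta$, we choose a finite $t_0$ with
\[
w(t_0)\ge Ab\quad\text{and}\quad\Prb(C>t_0)=o(b).
\]
If $w\ge Ab$ everywhere, any sufficiently large $t_0$ works. Otherwise, take $t_0=\sup\{t:w(t)\ge Ab\}$. The first property holds because $w$ is left-continuous. The second holds because $C>t_0$ implies $1/w(C)>1/(Ab)$, and $1/w(C)$ is integrable.

Apply Lemma~\ref{lem:bet} with $g=f_j^a$ and the function $\psi/r$. For $|y|\le1/A$, we have $\ln(1+y)\ge y-(\frac12+\frac1A)y^2$. The event $\{C>t_0\}$ changes the resulting linear and quadratic terms by $O(b\,\Prb(C>t_0))=o(\eta^2)$. By \eqref{eq:second}, the information of $\lambda_a$ against every $Q^a$ with sample marginal $f_j^a$ is at least
\[
\frac{2D}r-\Big(\frac12+\frac1A\Big)\frac{2D}r-o(\eta^2)=\Big(1-\frac2A-o(1)\Big)\frac Dr.
\]
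Since $A$ is arbitrary, this information is at least $(1-o(1))D/r$.

Finally, let $\ul x$ solve $\LP(\ul\kappa^\circ)$. The design $(x_a\lambda_a)_a$, multiplied by $r+o(1)$, is feasible in \eqref{eq:V}. Its cost is $(r+o(1))\LP(\ul\kappa^\circ)$.
\end{IEEEproof}

By Corollary~\ref{cor:special}, $H-1$ deadlines suffice when the joint laws are known. In (M) and (U), no fixed number suffices, even up to a constant factor.

\begin{theorem}\label{thm:fixed}
In the setting of Theorem~\ref{thm:sqrt}, suppose $\mu_a=\infty$ for all $a$. Fix an integer $k$ and a number $A>0$. For all sufficiently small $\eta$ and all $\delta<1/3$, every admissible policy restricted to $k$ prescribed deadlines per action has
\[
\E_PJ\ge A\,V(P)\ln\frac1{3\delta}.
\]
The prescribed deadlines may depend on $\delta$, $\eta$ and $P$.
\end{theorem}
\begin{IEEEproof}
Fix an action and let $z=2A\kappa^\circ$. Since $\phi(u)\to\infty$ as $u\to1$, we can choose $0=u_0<\dots<u_{k+1}<1$ with $\phi(u_{l+1})\ge z/(1-u_l)$ for every $l$. One of the $k+1$ intervals $(u_l,u_{l+1})$ contains $F(T)$ for no prescribed $T$. For this $l$, put
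\[
s(u)=\ind{u>u_l}/(1-u_l).
\]
If $F(T)\le u_l$, the left side of \eqref{eq:hide} vanishes. If $F(T)\ge u_{l+1}$, it is at most $z/(1-u_l)\le m(T)$. Also $s\le1/(1-u_k)$, a bound that depends on neither $\eta$ nor the deadlines.

By Lemma~\ref{lem:hide}, every feasible design carried by the prescribed deadlines costs at least $(2-O(\eta))A\,\LP(\ul\kappa^\circ)$. By Theorem~\ref{thm:sqrt}, this exceeds $AV(P)$ for small $\eta$. The design in the proof of Theorem~\ref{thm:main}~i) is of this kind, and the claim follows.
\end{IEEEproof}

\subsection{Two Examples}
For binary samples, the constant is explicit at every signal strength.

\begin{proposition}\label{prop:binary}
In (M), take one action, $H=2$, $f_0=\mathrm{Bern}(p)$ and $f_1=\mathrm{Bern}(p')$, where $0<p<p'<1$. Let $q(y)\in[p,1)$ solve $\kl(p,q(y))=y$. Then $V(F\otimes f_0)=1/r$, where $r$ is the unique solution of
\begin{equation}\label{eq:binary}
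\int_0^1q(r\rho(u))\,du=p'.
\end{equation}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:binary}.\end{IEEEproof}

For Pareto costs, the new design is a simple randomization of the deadline in \cite[Lemma~4]{vcg}.

\begin{proposition}\label{prop:pareto}
Let $F(t)=1-t^{-\alpha}$ for $t\ge1$, and let $T^*$ minimize $m(T)/F(T)$. Then $\kappa^*=T^*/\alpha$. If $\alpha\le1/2$, then $\kappa^\circ=\infty$. If $\alpha>1/2$, then
\[
\kappa^\circ=\kappa^*\Big(1+\frac{(T^*)^{-\alpha}}{2\alpha-1}\Big)^2,
\]
and the design in Theorem~\ref{thm:sqrt} draws its deadline with $\Prb(T\ge t)=\min\{1,\sqrt{T^*/t}\}$.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:pareto}.\end{IEEEproof}

Theorem~\ref{thm:fixed} therefore applies to every Pareto index $\alpha\in(1/2,1]$.

\section{Numerical Results}
Table~\ref{tab} evaluates the formulas of Proposition~\ref{prop:pareto}; it involves no simulation. The column $\kappa^*$ is the effective cost when independence is guaranteed. The column $\kappa^\circ$ is the weak-signal effective cost when it is not. The column $\mu$ is the cost of never cancelling.

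\begin{table}[h]
\centering
\caption{Effective costs for Pareto laws with minimum $1$}
\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\alpha$&$T^*$&$\kappa^*$&$\kappa^\circ$&$\mu$\\\hline
$2$&$3.73$&$1.87$&$1.96$&$2$\\
$3/2$&$3.42$&$2.28$&$2.65$&$3$\\
$1$&$3.15$&$3.15$&$5.46$&$\infty$\\
$3/4$&$3.03$&$4.03$&$14.1$&$\infty$\\\hline
\end{tabular}
\end{table}

The row $\alpha=3/2$ is the example plotted in \cite{vcg}. There, about half of the saving from cancellation can be kept without assuming independence. In the last two rows, never cancelling has infinite expected cost, while random deadlines stay within a factor of four of $\kappa^*$.

\section{Conclusion}
We determined the leading constant of the optimal expected total cost in CASHT when the costs may be unknown and may depend on the hypothesis and the sample. Compactness of the classes is the only assumption, and pausing and resuming jobs does not change the constant. When independence is not guaranteed, cancellation remains useful, but the deadlines must in general be spread over many values.

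The result is first-order: we give no rate for the $o(1)$ term in Theorem~\ref{thm:main}. The general policy relies on a list of certificates obtained by a covering argument, and we do not claim that it is computationally efficient.

\appendices
\section{Miscellaneous Proofs}

\subsection{Proof of Lemma~\ref{lem:design}}\label{app:design}
Draw all pairs $Z_{a,n}$ and the policy's random seed in advance. Open the jobs of each action in order, so that only $n\le t$ matters. For job $(a,n)$, run the first $t$ steps with its cost replaced by $\infty$ and everything else unchanged. Let $T_{a,n}$ be the largest deadline it receives in this modified run, or $0$ if it is not opened. Then $T_{a,n}$ is independent of $Z_{a,n}$.

The real and modified runs agree until this job completes. So the job is opened in the real run exactly when $T_{a,n}>0$. In that case, its final age is $\min\{C_{a,n},T_{a,n}\}$ and its final observation is $O_{T_{a,n}}(Z_{a,n})$. Define
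\[
\lambda_a(B)=\sum_{n\le t}\Prb_P(T_{a,n}\in B),\qquad B\subseteq(0,\infty].
\]
By independence, the expected cost is $c_P(\lambda)$.

Now fix $Q$, and let $p_a,q_a$ be the densities of $P^a,Q^a$ with respect to $P^a+Q^a$. Put
\[
\ell_T^a(z)=\begin{cases}\ln\dfrac{p_a(z)}{q_a(z)},&O_T(z)\ne\bot,\\[2mm]
\ln\dfrac{P^a(O_T=\bot)}{Q^a(O_T=\bot)},&O_T(z)=\bot.\end{cases}
\]
Under $P^a$, this function has mean $D_T(P^a\Vert Q^a)\in[0,\infty]$, and its negative part has mean at most one.

Given the past, an unfinished job of age $s$ has its original law conditioned on $O_s=\bot$. The likelihood factors of successive steps on one job therefore telescope. The policy's own choices contribute no factor. Hence the log-likelihood ratio of the transcript is
\[
\sum_{a,n}\ind{T_{a,n}>0}\,\ell^a_{T_{a,n}}(Z_{a,n}),
\]
where the value $+\infty$ is allowed. The negative parts are integrable, so we may take expectations term by term. Independence gives $I_\lambda(P\Vert Q)$.

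\subsection{Proof of Corollary~\ref{cor:special}}\label{app:special}
i) Let $v>V(P)$, and take $\gamma$ from Lemma~\ref{lem:cert}. Let $\lambda$ count the pairs in its block. By \eqref{eq:dv} and \eqref{eq:cert}, $I_\lambda(P\Vert Q)\ge d_\gamma(P)$ on $\cQ_\theta$. So $\lambda/d_\gamma(P)$ is a feasible, finitely supported design of cost below $v$.

On this support, \eqref{eq:V} is a linear program with $H-1$ constraints. Replace any infinite coefficients by finite ones large enough to keep this design feasible. An optimal basic solution then has at most $H-1$ positive entries and cost below $v$.

ii) Let $Q^a=F_a'\otimes f_j^a$. The chain rule gives $D_T(P^a\Vert Q^a)\ge F_a(T)D_{\theta j}^a$, with equality when $F_a'=F_a$. So $\lambda$ is feasible exactly when $x_a=\int F_a\,d\lambda_a$ is feasible in \eqref{eq:lp}. Its cost is at least $\sum_a\kappa_a^*x_a$. One nearly optimal deadline per action comes arbitrarily close to this value.

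\subsection{Proof of Lemma~\ref{lem:var}}\label{app:var}
The second inequality follows from \eqref{eq:dv}. For the first, let $\psi_0$ be a bounded measurable function of $O_{T'}(Z)$. Adding a constant does not change the objective, so assume $\psi_0=0$ on $\{C>T'\}$.

Choose uniformly bounded continuous functions $\psi_n\to\psi_0$ in $L^1(P^a+Q^a)$. Let $\chi:[0,\infty]\to[0,1]$ be continuous, equal to one on $[0,T']$ and to zero on $[T,\infty]$. The functions $\chi(c)\psi_n(c,x)$ lie in $\cC_T$, are uniformly bounded, and converge to $\psi_0$ in $L^1(P^a+Q^a)$. Their objective values thus converge to that of $\psi_0$. Take the supremum over $\psi_0$ and use \eqref{eq:dv}.

\subsection{Proof of Lemma~\ref{lem:cert}}\label{app:cert}
Take a feasible design $\lambda$ with $c_P(\lambda)<v$, and let $|\lambda|$ be its total mass. Choose $\varepsilon\le1/2$, the reciprocal of an integer, such that
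\[
c_P(\lambda)+2\varepsilon|\lambda|<(1-\varepsilon)v.
\]
For an integer $N\ge2$, let $\lambda^N$ be the image of $\lambda$ under
\[
T\mapsto\min\{N,\ \varepsilon\lceil T/\varepsilon\rceil+\varepsilon\}.
\]
This design has finite support and finite deadlines. Each $m_a$ is nondecreasing and $1$-Lipschitz, so $c_P(\lambda^N)<(1-\varepsilon)v$ for every $N$.

Fix $Q\in\cQ_\theta$. If $T$ is mapped to $\tau$, then $\tau-\varepsilon\ge\min\{T,N-1\}$. By monotone convergence, some $N=N(Q)$ satisfies
\[
\sum_{a,\tau}\lambda_a^N(\{\tau\})\,D_{\tau-\varepsilon}(P^a\Vert Q^a)>1-\varepsilon.
\]
Apply Lemma~\ref{lem:var} to each term, and subtract suitable constants. This gives functions $\psi^Q_{a,\tau}\in\cC_\tau$ with
\begin{align}
\sum_{a,\tau}\lambda_a^{N(Q)}(\{\tau\})\,\E_{P^a}\psi^Q_{a,\tau}&>1-\varepsilon,\label{eq:drift}\\
\E_{Q^a}\exp(\psi^Q_{a,\tau})&<1\quad\text{for all }a,\tau.\label{eq:valid}
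\end{align}
With these functions held fixed, the finitely many inequalities \eqref{eq:valid} hold on an open neighborhood of $Q$. By (A1), the neighborhoods of finitely many instances $Q_s$ cover $\cQ_\theta$.

Let $N=\max_sN(Q_s)$. For $(a,\tau)$ in the support of $\lambda^N$, define
\[
\psi^s_{a,\tau}=\psi^{Q_s}_{a,\min\{\tau,N(Q_s)\}}\in\cC_\tau.
\]
Truncating $\lambda^N$ at $N(Q_s)$ gives $\lambda^{N(Q_s)}$. So \eqref{eq:drift} holds for $\lambda^N$ and $\psi^s$, for every $s$.

These inequalities and the cost bound are strict. They therefore persist when the weights of $\lambda^N$ are replaced by nearby positive rationals $n_{a,\tau}/M$. Form a block with $n_{a,\tau}$ copies of $(a,\tau)$, and let $\Psi_s$ be the sum of $\psi^s_{a,\tau}$ over its jobs. Independence of the jobs and \eqref{eq:valid} give \eqref{eq:cert}. Finally,
\[
c_\gamma(P)<M(1-\varepsilon)v<v\,d_\gamma(P).
\]

\subsection{Proof of Proposition~\ref{prop:helps}}\label{app:helps}
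Both models contain the independent alternatives, so the first inequality follows from Corollary~\ref{cor:special}. Since $C<\infty$ almost surely under $P^a$, every $Q^a$ with sample marginal $f_j^a$ satisfies
\begin{equation}\label{eq:full}
D_\infty(P^a\Vert Q^a)=\KL{P^a}{Q^a}\ge D_{\theta j}^a.
\end{equation}
Using only the deadline $\infty$ gives the second inequality.

Now let $\ul x$ solve $\LP(\ul\mu)$, with $x_a>0$ and $\kappa_a^*<\mu_a$. Choose $T'<T<\infty$ and $\beta$ such that $m_a(T)/\mu_a<\beta<F_a(T')$. Fix $j$ with $D:=D_{\theta j}^a>0$. We claim that, for all small $s>0$, every $Q^a$ with sample marginal $f_j^a$ satisfies
\begin{equation}\label{eq:perturb}
\KL{P^a}{Q^a}+sD_T(P^a\Vert Q^a)\ge(1+s\beta)D.
\end{equation}

Otherwise, there are violating laws $Q_n$ for some $s_n\to0$. By \eqref{eq:full}, $\KL{P^a}{Q_n}\to D$ and $D_T(P^a\Vert Q_n)<\beta D$. A subsequence converges to a law $Q_*$ with sample marginal $f_j^a$ and $\KL{P^a}{Q_*}\le D$.

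By the chain rule, the law of $C$ given $X=x$ under $Q_*$ is $F_a$ for $f_\theta^a$-almost every $x$. The sample laws are equivalent by (A2), so $Q_*=F_a\otimes f_j^a$. The supremum in Lemma~\ref{lem:var} is lower semicontinuous in $Q^a$. Along the subsequence, we therefore have
\[
\liminf_nD_T(P^a\Vert Q_n)\ge D_{T'}(P^a\Vert Q_*)=F_a(T')D>\beta D.
\]
This contradiction proves \eqref{eq:perturb}.

Take $s$ small enough for all $j$. For action $a$, put mass $x_a/(1+s\beta)$ at $\infty$ and mass $sx_a/(1+s\beta)$ at $T$. The design remains feasible. The cost of this action falls to
\[
x_a\frac{\mu_a+s\,m_a(T)}{1+s\beta}<x_a\mu_a.
\]

\subsection{Proof of Lemma~\ref{lem:weights}}\label{app:weights}
The function $\phi:[0,1]\to[0,\infty]$ is nondecreasing and left-continuous, hence lower semicontinuous. So $\check\phi(u)$ is the minimum average of $\phi$ over two-point laws with mean $u$, and $\check\phi$ is lower semicontinuous too. It follows that $\check\phi=\phi$ at $0$ and $1$, and that $\check\phi(u)=\int_0^u\rho$. It also follows that $\check\phi$ is affine near every point where $\check\phi<\phi$.

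The function $G(\rho(u))$ is nonincreasing, right-continuous, and at most $G(\kappa^*)$. Let $\nu$ be the finite measure on $(0,1]$ with $\nu((u,1])=G(\rho(u))$ for $u<1$. It gives no mass to $\{\check\phi<\phi\}$, where $\rho$ is locally constant. Let $\lambda$ be the image of $\nu$ under $F^{-1}$. By Tonelli's theorem,
\[
\int m\,d\lambda=\int\phi\,d\nu=\int\check\phi\,d\nu=\int_0^1\rho\,G(\rho)\,du.
\]
Since $F$ is continuous, $F^{-1}$ is strictly increasing. Hence $\lambda([F^{-1}(u),\infty])=\nu([u,1])$, which equals $G(\rho(u))$ for all but countably many $u$.

\subsection{Proof of Lemma~\ref{lem:bet}}\label{app:bet}
Draw $T$ from $\lambda/|\lambda|$, independently of $Z$, and put
\[
W=1+\ind{T\ge C_0}\,Y/w(C_0).
\]
This is a function of $(T,O_T(Z))$. Indeed, if the job does not complete, then either $T<t_0$ and $W=1$, or $T\ge t_0$ and $W=1-b/w(t_0)$. Moreover, $\ln W$ is bounded.

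Since $Y\le\psi(X)$, we have $\E_{Q^a}W=1+\E_{Q^a}Y/|\lambda|\le1$. Apply \eqref{eq:dv} to the laws of $(T,O_T(Z))$:
\begin{align*}
\frac1{|\lambda|}\int D_T(P^a\Vert Q^a)\,d\lambda&\ge\E_{P^a}\ln W\\
&=\E_{P^a}\Big[\frac{w(C_0)}{|\lambda|}\ln\Big(1+\frac Y{w(C_0)}\Big)\Big].
\end{align*}

\subsection{Proof of Lemma~\ref{lem:hide}}\label{app:hide}
Assume $c_P(\lambda)<\infty$, and fix $j\ne\theta$. Under $Q^a$, let the cost have law $F_a$. Given $C=t$, let the sample have law
\[
f_\theta^a+s_a(F_a(t))\,(f_j^a-f_\theta^a).
\]
For small $\eta$, this is a probability law. Since $F_a(C)$ is uniform and $\int s_a=1$, the sample marginal is $f_j^a$. Thus $Q\in\cP_j$ in both (M) and (U).

Put $y=df_j^a/df_\theta^a-1$, which is $O(\eta)$ and has mean zero under $f_\theta^a$. Uniformly over $s\in[0,B]$,
\begin{align*}
\KL{f_\theta^a}{f_\theta^a+s(f_j^a-f_\theta^a)}&=\E_{f_\theta^a}[sy-\ln(1+sy)]\\
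&=(1+O(\eta))\,s^2D_{\theta j}^a.
\end{align*}
The laws $P^a$ and $Q^a$ have the same cost marginal. The chain rule and \eqref{eq:hide} therefore give, for $\lambda_a$-almost every $T$,
\[
D_T(P^a\Vert Q^a)\le(1+O(\eta))\,D_{\theta j}^a\,m_a(T)/z_a.
\]
Since $I_\lambda(P\Vert Q)\ge1$ for each $j$, the vector with entries $x_a=(1+O(\eta))z_a^{-1}\int m_a\,d\lambda_a$ is feasible in \eqref{eq:lp}. Hence $\LP(\ul z)\le(1+O(\eta))c_P(\lambda)$.

\subsection{Proof of Proposition~\ref{prop:binary}}\label{app:binary}
The left side of \eqref{eq:binary} is continuous and strictly increasing in $r$, from $p$ to $1$. So $r$ exists and is unique. Write $q_u=q(r\rho(u))$.

An alternative $Q$ is specified by $\tilde q_u=Q(X=1\mid F(C)=u)$, subject to $\int_0^1\tilde q_u\,du=p'$. It satisfies
\[
D_T(P\Vert Q)=\int_0^{F(T)}\kl(p,\tilde q_u)\,du.
\]
For $\tilde q_u=q_u$, this equals $r\check\phi(F(T))\le r\,m(T)$. Hence $V(P)\ge1/r$.

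Conversely, let $\omega(u)=q_u(1-q_u)/(q_u-p)$. This is the reciprocal of the slope of the convex function $\kl(p,\cdot)$ at $q_u$. It is therefore a continuous decreasing function of $\rho(u)$. Lemma~\ref{lem:weights} gives a design $\lambda$ with tail $\omega(F(t))$ and cost $\int\rho\,\omega>0$. This cost is finite, because convexity gives $r\rho(u)\omega(u)\le q_u-p$.

For any alternative $Q$, the tangent inequality yields
\begin{align*}
I_\lambda(P\Vert Q)&=\int_0^1\omega(u)\,\kl(p,\tilde q_u)\,du\\
&\ge\int_0^1\big[\omega(u)\,\kl(p,q_u)+\tilde q_u-q_u\big]du=r\,c_P(\lambda).
\end{align*}
Rescaling $\lambda$ gives $V(P)\le1/r$.

\subsection{Proof of Proposition~\ref{prop:pareto}}\label{app:pareto}
For $0<u<1$, we have $\phi'(u)=F^{-1}(u)/\alpha$, which increases to infinity. Also $\phi(0)=0$ and $\phi(0+)=1$. So $u\phi'(u)-\phi(u)$ increases from $-1$ to $\infty$ and has a unique zero $u^*$.

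The minorant $\check\phi$ follows the tangent from the origin up to $u^*$, and equals $\phi$ afterwards. The point $u^*$ minimizes $\phi(u)/u$, so $u^*=F(T^*)$. Thus $\kappa^*=T^*/\alpha$ and
\[
\rho(F(t))=\max\{t,T^*\}/\alpha.
\]
Substituting in \eqref{eq:kappa} gives
\[
\sqrt{\kappa^\circ/\kappa^*}=\E\sqrt{\max\{C/T^*,1\}}.
\]
The right side is infinite for $\alpha\le1/2$, and equals $1+(T^*)^{-\alpha}/(2\alpha-1)$ otherwise. The tail of the design is proportional to $\rho(F(t))^{-1/2}$, which gives the stated law of the deadline.

\end{document}
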